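\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fbe}{\varphi_\gamma}
\newcommand{\xh}{\hat{x}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}
\title{Three test points: An elementary proof of global convergence for PANTR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the global convergence theorem for PANTR, the proximal trust-region method of Bodard, Pas and Patrinos. The acceptance test of the method is read as an inequality with one free point, and three choices of that point deliver the whole theorem. The argument needs no subgradients, no compactness, and no continuity of either the proximal mapping or the forward-backward envelope. It also removes the boundedness hypothesis from the original statement. Convexity of the nonsmooth term is used for one claim only, and an example shows that envelope descent alone does not imply that claim.
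\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Many problems in optimal control ask for the minimum of a smooth nonconvex cost plus a simple nonsmooth term. Forward-backward (FB) steps suit such problems, but they can be slow and are often combined with Newton-type steps. The forward-backward envelope (FBE) \cite{PB,STP} provides a test for when such a step is safe. ZeroFPR \cite{TSP} and PANOC \cite{PANOC} use it in a line search, and their analysis has been extended to locally Lipschitz gradients \cite{DT} and to Bregman distances \cite{ATP}. PANTR \cite{BPP} uses it to accept or reject a trust-region (TR) step.

The main theorem of \cite[\S III-D]{BPP} establishes global subsequential convergence of PANTR. Its proof is in the style of \cite{TSP} and rests on previously developed theory: two inequalities between the cost and the FBE, outer semicontinuity and compact-valuedness of the proximal mapping, and local Lipschitz continuity of the FBE. The recent PANOC-lite \cite[Thm.~9]{lite} has a brief convergence proof, but it tests a different merit function, so that proof does not cover PANTR.

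Here we work with the explicit model whose minimum defines the FBE. A minimum is at most the value at any test point, and this turns out to be all that one needs to know.

\subsection{Contributions}

In this note, (\emph{i}) we prove every claim of the PANTR theorem directly from the definitions; (\emph{ii}) we obtain convergence of the cost values without assuming bounded iterates; and (\emph{iii}) we isolate the one claim that uses convexity, and show that it can fail otherwise. The individual devices are elementary and have precedents in \cite{STP,RHL}, which are detailed in \S\ref{sec:comparison}. The contribution is to show that they suffice.

\subsection*{Notation}

The space $\R^n$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The cluster points of a sequence $(x_k)_{k\ge0}$ form the set $\omega(x_k)$. For a possibly set-valued map $T$ we put $\fix T=\{x\mid x\in T(x)\}$, and we identify a singleton with its element. Lower semicontinuous is abbreviated to lsc.

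\section{Problem statement and preliminaries}

The problem of interest is
\begin{equation}\tag{P}\label{eq:P}
\minimize_{x\in\R^n}\quad \varphi(x):=f(x)+g(x).
\end{equation}
We adopt the assumptions of \cite{BPP}: (\emph{i}) $f:\R^n\to\R$ has an $L$-Lipschitz gradient; (\emph{ii}) $g:\R^n\to\R\cup\{+\infty\}$ is proper, lsc and convex; and (\emph{iii}) $\inf\varphi>-\infty$. The step size is $\gamma\in(0,1/L)$.

\subsection{Forward-backward schemes}

\begin{definition}
The FB model of $\varphi$ centered at $x$ is
\[
M(x,u):=f(x)+\langle\nabla f(x),u-x\rangle+g(u)+\tfrac1{2\gamma}\|u-x\|^2 .
\]
The FBE and the FB operator are
\[
\fbe(x):=\inf_u M(x,u),\qquad T_\gamma(x):=\argmin_u M(x,u),
\]
and the residual is $R_\gamma(x):=\frac1\gamma(x-T_\gamma(x))$.
\end{definition}

Completing the square identifies $T_\gamma(x)$ with the usual point $\prox_{\gamma g}(x-\gamma\nabla f(x))$. With $\sigma:=\frac{1-\gamma L}{2\gamma}>0$, the model satisfies
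\begin{equation}\label{eq:model}
M(x,x)=\varphi(x),\qquad M(x,u)\ge\varphi(u)+\sigma\|u-x\|^2 .
\end{equation}
The inequality is the classical descent lemma: for $d=u-x$, the error $f(u)-f(x)-\langle\nabla f(x),d\rangle$ equals
\[
\int_0^1\langle\nabla f(x+td)-\nabla f(x),d\rangle\,dt\le\tfrac L2\|d\|^2 .
\]

\subsection{Trust-region updates}

Starting from any $x_0\in\R^n$, iteration $k$ of PANTR computes $\xh_k=T_\gamma(x_k)$ and then a trial step $d_k=(d_{\mathcal K},d_{\mathcal J})$, split into active and inactive coordinates. The block $d_{\mathcal J}$ minimizes a quadratic $q^{\mathcal J}$ with $q^{\mathcal J}(0)=0$ over a ball centered at the origin. The predicted change therefore satisfies
\[
q_k:=q^{\mathcal J}(d_{\mathcal J})-\tfrac1{2\gamma}\|d_{\mathcal K}\|^2\le0 .
\]
Given a threshold $\mu_1\ge0$, the method sets $x_{k+1}=\xh_k+d_k$ if
\[
\fbe(\xh_k)-\fbe(\xh_k+d_k)\ge-\mu_1q_k ,
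\]
and $x_{k+1}=\xh_k$ otherwise.\footnote{This is the ratio test of \cite{BPP} with its denominator cleared. When $q_k=0$ the ratio is undefined, and one may equally well reject the step.} In both cases
\begin{equation}\label{eq:scheme}
\xh_k\in T_\gamma(x_k),\qquad \fbe(x_{k+1})\le\fbe(\xh_k).
\end{equation}
No other feature of the method is used below.

\section{Convergence of PANTR}

This section proves the theorem for a fixed step size, and then notes that the same proof covers the adaptive one.

\subsection{Global subsequential convergence}

The following is the theorem of \cite[\S III-D]{BPP}, except that there the convergence of $\varphi(\xh_k)$ is asserted only for bounded $(x_k)$.

\begin{theorem}\label{thm:main}
Let $(x_k)$ and $(\xh_k)$ be the iterates of PANTR for \eqref{eq:P}, or any sequences satisfying \eqref{eq:scheme}. Then:
\begin{enumerate}
\item[(i)] $\fbe(x_{k+1})\le\fbe(x_k)$ for all $k$;
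\item[(ii)] $\sum_k\|R_\gamma(x_k)\|^2<\infty$ and $\sum_k\|R_\gamma(\xh_k)\|^2<\infty$;
\item[(iii)] $\omega(x_k)=\omega(\xh_k)\subseteq\fix T_\gamma$;
\item[(iv)] $\fbe(x_k)$ and $\varphi(\xh_k)$ have the same finite limit $\varphi_\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the definition of $\fbe$, the inequality in \eqref{eq:scheme} says that
\begin{equation}\tag{$\ast$}\label{eq:test}
\fbe(x_{k+1})\le M(\xh_k,u)\qquad\text{for all }u\in\R^n .
\end{equation}
We choose $u$ in three ways.

\emph{The center.} Take $u=\xh_k$, and apply \eqref{eq:model} to the finite number $\fbe(x_k)=M(x_k,\xh_k)$. This gives
\begin{equation}\label{eq:chain}
\fbe(x_{k+1})\le\varphi(\xh_k)\le\fbe(x_k)-\sigma\|x_k-\xh_k\|^2 .
\end{equation}
Thus the interlaced sequence
\[
\fbe(x_0)\ge\varphi(\xh_0)\ge\fbe(x_1)\ge\varphi(\xh_1)\ge\cdots\ge\inf\varphi
\]
has a finite limit $\varphi_\star$, and its successive drops are summable. Since $x_k-\xh_k=\gamma R_\gamma(x_k)$, this proves (i), (iv) and the first half of (ii).

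\emph{The midpoint.} Take $u=\frac12(\xh_k+v)$ with $v=T_\gamma(\xh_k)$. The quadratic term of $M(\xh_k,\cdot)$ at $u$ lies $\frac1{8\gamma}\|\xh_k-v\|^2$ below the average of its values at $\xh_k$ and $v$, and the other terms are convex. As $M(\xh_k,v)\le M(\xh_k,\xh_k)=\varphi(\xh_k)$, we get
\begin{equation}\label{eq:mid}
\fbe(x_{k+1})\le M(\xh_k,u)\le\varphi(\xh_k)-\tfrac\gamma8\|R_\gamma(\xh_k)\|^2 .
\end{equation}
The drops $\varphi(\xh_k)-\fbe(x_{k+1})$ are summable, so (ii) follows.

\emph{A constant point.} By (ii), $x_k-\xh_k\to0$, so the two sequences have the same cluster points. Let $z$ be one of them. Keep any $u$ fixed and pass to the limit in \eqref{eq:test} along a subsequence with $\xh_k\to z$. The function $M(\cdot,u)$ is continuous or identically $+\infty$, so $\varphi_\star\le M(z,u)$. Since $\varphi$ is lsc and $\varphi(\xh_k)\to\varphi_\star$,
\[
M(z,z)=\varphi(z)\le\varphi_\star\le M(z,u).
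\]
As $u$ was arbitrary, $z$ minimizes $M(z,\cdot)$. Hence $z\in T_\gamma(z)$, which proves (iii).
\end{proof}

Setting $u=z$ in the last display shows in addition that $\varphi=\fbe=\varphi_\star$ on $\omega(x_k)$.

\subsection{Adaptive step size}\label{sec:adaptive}

The adaptive variant \cite[\S III-E]{BPP} fixes $\alpha\in(0,1)$ and halves $\gamma$ until
\[
f(\xh_k)\le f(x_k)+\langle\nabla f(x_k),\xh_k-x_k\rangle+\tfrac\alpha{2\gamma}\|\xh_k-x_k\|^2 .
\]
This condition is exactly the second inequality of \eqref{eq:chain} with $\sigma=\frac{1-\alpha}{2\gamma}$, and that inequality was our only use of $L$. Hence, for any continuously differentiable $f$, if $\gamma$ is constant from some iteration on, then Theorem~\ref{thm:main} holds from that iteration on. For an $L$-Lipschitz gradient such an iteration exists, because the condition holds whenever $\gamma\le\alpha/L$.

\section{Comparison and an example}\label{sec:comparison}

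\subsection*{Relation to earlier proofs}

Table~\ref{tab:tools} lists the outside results used in \cite{BPP} and what takes their place.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs}\label{tab:tools}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l p{0.47\linewidth} p{0.27\linewidth}@{}}
\hline
Claim & Proof in \cite{BPP} & This proof\\
\hline
(i), (ii) & Two FBE inequalities \cite[Prop.~2.2]{STP} & Descent lemma, center and midpoint\\
(iii) & Outer semicontinuity of $\prox_{\gamma g}$ & Constant point\\
(iv) & Bounded iterates, compact-valuedness of $\prox_{\gamma g}$ \cite[Thm.~1.25]{RW}, local Lipschitz continuity of $\fbe$ \cite[Prop.~4.2]{TSP} & No separate argument\\
\hline
\end{tabular}
\end{table}

The saving comes from the order of the claims. In \cite{BPP}, claim (iv) comes last and needs the most theory. Here it is read off from \eqref{eq:chain} at the start, and it then replaces the regularity of the proximal mapping in the proof of (iii).

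Each step has an antecedent. The chain \eqref{eq:chain} is the one in \cite{BPP}, taken there from \cite{STP}, and such chains are standard for envelope methods \cite{TSP,DT,ATP}. Estimate \eqref{eq:mid} is the familiar midpoint argument for a strongly convex function. It stands in for the sharper bound $\fbe\le\varphi-\frac\gamma2\|R_\gamma\|^2$, which \cite[Prop.~2.2(i)]{STP} derives from the subgradient optimality condition. Passing to the limit at a constant test point is borrowed from majorization-minimization, specifically from Razaviyayn, Hong and Luo \cite[Thm.~1]{RHL}. Their theorem assumes a jointly continuous model and allows no intermediate steps. Here the model may be infinite, and $x_k$ may lie outside the domain of $g$.

One could also replace the last two steps by an appeal to nonexpansiveness of $\prox_{\gamma g}$. It makes $T_\gamma$ Lipschitz with constant $1+\gamma L<2$, whence
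\[
\|z-T_\gamma(z)\|\le\|z-\xh_k\|+2\|z-x_k\|\qquad\text{for all }z,
\]
and one takes for $z$ either $\xh_k$ or a cluster point. This imports a theorem on proximal mappings, however, and makes (iii) depend on convexity and on the constant $L$. The proof above avoids all three.

\subsection*{The role of convexity}

Only the midpoint step uses convexity. If $g$ is merely proper and lsc, then sequences satisfying \eqref{eq:scheme} still obey (i), (iii), (iv) and $\sum_k\|x_k-\xh_k\|^2<\infty$, by the same proof. The remaining claim can fail.

\begin{example}\label{ex:nonconvex}
In $\R^2$ take $f=0$, $\gamma=1$ and a unit vector $e$. Let $g(u)=\frac12\|u\|^2$ for $u\ne e$ and $g(e)=-\frac12$. Then $g$ is lsc and bounded below. For $\|x\|\le1$,
\[
\fbe(x)=\min\bigl\{\tfrac14\|x\|^2,\ \tfrac12\|x\|^2-\langle x,e\rangle\bigr\},
\]
where the two values are attained at $u=x/2$ and $u=e$, respectively. Put $r_k=3^{-k}$ and choose $x_k$ with $\|x_k\|=r_k$ and $\langle x_k,e\rangle=r_k^2/6$.

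At $x_k$ the two values are $r_k^2/4$ and $r_k^2/3$, so $\xh_k=x_k/2$. At $\xh_k$ they are $r_k^2/16$ and $r_k^2/24$, so $T_\gamma(\xh_k)=e$. Condition \eqref{eq:scheme} holds because
\[
\fbe(x_{k+1})=r_k^2/36\le r_k^2/24=\fbe(\xh_k).
\]
Yet $R_\gamma(\xh_k)=\xh_k-e\to-e\ne0$.
\end{example}

The example also bears on a step that is only sketched in \cite{BPP}. For the second half of (ii), that paper suggests telescoping
\[
\fbe(T_\gamma(\xh_k))\le\fbe(\xh_k)-\sigma\gamma^2\|R_\gamma(\xh_k)\|^2 .
\]
This inequality holds in Example~\ref{ex:nonconvex} as well, so together with \eqref{eq:scheme} it cannot suffice. The obstacle is that $\fbe(\xh_{k+1})$ may exceed $\fbe(T_\gamma(\xh_k))$. The claim in \cite{BPP} is nevertheless correct: the step is completed by \eqref{eq:mid}, or by using \cite[Prop.~2.2(i)]{STP} with its residual term.

\section{Conclusion}

The convergence theorem for PANTR follows from the descent lemma and from evaluating the acceptance inequality \eqref{eq:test} at the center of the model, at a midpoint and at a constant point. The proof requires no bound on the iterates. It applies unchanged to every method that follows an FB step by a step that does not increase the envelope.

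\end{document}
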